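\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The Best Grouping of a Multilinear Monomial: Volumes of Factorable Relaxations in Every Degree for General Box Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global optimization solvers relax a product of $n$ variables by grouping it into products of at most $r$ factors and composing their convex hulls. The case $r=2$ is recursive McCormick. The grouping affects the volume of the relaxation, but groupings have been ranked only for $n=3$ with nonnegative bounds. We determine the smallest attainable volume, up to an absolute constant factor, for every $n$, every $r$, and every box. A grouping that attains it to within this factor is found by sorting the variables. For $r=2$ we also obtain asymptotically exact answers in two regimes, and they are opposite in nature. On small boxes, the variables should be multiplied one at a time, relatively widest first. On boxes containing the origin, a selected subset should be multiplied along a balanced tree, and every one-at-a-time order can lose an unbounded factor. In the worst case, even the best grouping has $\Theta(n/r)$ times the volume of the convex hull, yet at most $n-1$ extra McCormick products reduce the loss to a constant on every box. For $n=3$ we give exact formulae and the full ranking for arbitrary signs, answering a question of Makhoul and Speakman.
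\end{abstract}

\section{Introduction}

Spatial branch-and-bound is the standard method for solving nonconvex mixed-integer nonlinear programs to global optimality. It usually obtains its bounds from \emph{factorable programming} \cite{McC}. Each function is broken into library functions, an auxiliary variable is attached to every intermediate value, and known relaxations of the library functions are composed.

The decomposition is rarely unique. A library typically contains the bilinear monomial, whose convex hull is given by the McCormick inequalities, and sometimes the trilinear monomial \cite{MF}. A longer product $x_1x_2\cdots x_n$ must be parenthesized before it can be relaxed. With bilinear terms alone there are $1\cdot3\cdots(2n-3)$ ways to do so. Which should a solver use, and how much is lost by using the best one?

\subsection{Comparing groupings by volume}

Lee and Morris \cite{LM} proposed measuring a relaxation by its volume, and the experiments in \cite{SYL} support this measure for products. Cafieri, Lee, and Liberti \cite{CLL} compared groupings of four variables, mainly by computation.

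For the convex hull itself, the trilinear volume was found by Speakman and Lee \cite{SL} for nonnegative boxes, rederived with mixed volumes in \cite{SA}, and extended to all boxes by Makhoul and Speakman \cite{MS}. In arbitrary degree, Lee, Skipper, and Speakman \cite{LSS} recently found the volume for nonnegative boxes with at most one positive lower bound. Worst-case errors of the hull are studied in \cite{AGX}. A separate line of work treats recursive McCormick relaxations in binary optimization, where the loss comes from interactions between different monomials \cite{Kha,SW}.

\subsection{Existing results on the choice of grouping}

Let $x_i\in[c_i-\ell_i,c_i+\ell_i]$ with $\ell_i>0$. As in \cite{MS}, we change signs so that $c_i\ge0$, write $\gamma_i=c_i/\ell_i$, and label the variables so that
\begin{equation}\label{omega}\tag{$\Omega$}
\gamma_1\le\gamma_2\le\dots\le\gamma_n .
\end{equation}
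Recursive McCormick gives the convex hull when all $\gamma_i=1$ \cite{RS} and when all $\gamma_i=0$ \cite{LNL}. On other boxes its pointwise gap can be arbitrarily large relative to that of the hull \cite{LNL}. To our knowledge, the only analytic ranking of groupings is the following. For $n=3$, let $\cP_k$ be the ``double McCormick'' relaxation in which $x_k$ is multiplied last.

\begin{theorem}[Corollary 4.1 in \cite{SL}]\label{thm:SL}
If $n=3$, $\gamma_1\ge1$, and \eqref{omega} holds, then $\vol(\cP_3)\le\vol(\cP_2)\le\vol(\cP_1)$.
\end{theorem}

Makhoul and Speakman \cite[Section 7]{MS} ask for these three volumes on general boxes, whether the ranking survives mixed signs, and how the comparison extends to higher degree.

\subsection{Our contribution}

We treat all degrees, all boxes, and all library sizes together. Theorem~\ref{thm:main} gives an explicit expression that equals the volume of the best grouping up to absolute constants, together with a grouping that attains it in the same sense. The main difficulty is the lower bound, which must hold for every tree. The case $r=n$ gives the order of magnitude of the volume of the convex hull on every box.

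For McCormick relaxations we then prove three sharp results.
\begin{enumerate}
\item On boxes containing the origin, a grouping built on a balanced tree is asymptotically optimal as the best normalized volume tends to zero (Theorem~\ref{thm:origin}).
\item On small boxes, the best grouping of Theorem~\ref{thm:SL} extends to every degree and beats all other trees (Theorem~\ref{thm:small}).
\item For $n=3$, all three volumes have a short closed form on every box. The grouping that is worst in Theorem~\ref{thm:SL} can be strictly best (Theorem~\ref{thm:three}).
\end{enumerate}
We also find that mixed signs can cause a loss, linear in the degree, that no grouping from a fixed library avoids. A second product that bounds $|x_1\cdots x_n|$ reduces this loss to a constant (Corollary~\ref{cor:hull}).

\subsection{Organization}

Sections~\ref{sec:notation} and~\ref{sec:background} contain notation and elementary tools. Section~\ref{sec:insight} describes how bounds travel through a grouping. Section~\ref{sec:prelim} proves the upper and lower estimates, and Section~\ref{sec:main} presents the main results and examples. Section~\ref{sec:conclusion} lists open questions. Three technical lemmas are proved in the appendix.

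\section{Notation}\label{sec:notation}

Throughout, $2\le r\le n$, $f=x_1\cdots x_n$, and $y^+=\max\{y,0\}$.

A \emph{grouping} is a rooted tree $T$ whose leaves are the $n$ variables and whose internal nodes have at least two children. We write $i\in v$ if leaf $i$ belongs to the subtree at $v$. Let $f_v=\prod_{i\in v}x_i$, and let $I_v$ be the range of $f_v$ on the box. Introduce a variable $z_v$ for each node, with $z_i=x_i$ at the leaves. At a node $v$ with children $j_1,\dots,j_d$, require $(z_v,z_{j_1},\dots,z_{j_d})$ to lie in the convex hull of the graph of the product over $I_{j_1}\times\dots\times I_{j_d}$. The projection of this system onto $(z_{\rm root},\bx)$ is the relaxation $\cP_T\subset\mathbb R^{n+1}$.

Let $\cT_r$ be the set of groupings with at most $r$ children per node. The \emph{binary} groupings $\cT_2$ give the recursive McCormick relaxations, and the best member of $\cT_n$ gives the convex hull. A \emph{chain} is a binary grouping in which every internal node has a leaf as a child.

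Multiplying $x_i$ by a nonzero constant rescales every $z_v$ with $i\in v$ by that constant. We may therefore normalize the box so that
\[
x_i\in[\rho_i,1],\qquad \rho_i=\frac{\gamma_i-1}{\gamma_i+1}\in[-1,1).
\]
Then $I_v=[\rho_v,1]$, where $\rho_v=\prod_{i\in v}\rho_i$ if all these factors are positive, and $\rho_v=\min_{i\in v}\rho_i$ otherwise. We call a node \emph{positive} if $\rho_v>0$ and \emph{mixed} otherwise. Its \emph{width}, its \emph{negative part}, and the \emph{position} of $z_v$ are
\[
\eps_v=1-\rho_v,\qquad \nu_v=(-\rho_v)^+,\qquad p_v=(z_v-\rho_v)/\eps_v .
\]
Note that $\nu_v$ never decreases toward the root, and that \eqref{omega} reads $\eps_1\ge\dots\ge\eps_n$.

For fixed $\bx$, the constraints in the subtree at $v$ allow $z_v$ to range over an interval $[L_v,U_v]$, which contains $f_v$. At the root we write $[L,U]$. Probabilities and expectations refer to a uniformly random $\bx$, so the $p_i$ are independent and uniform on $[0,1]$. In the original coordinates,
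\begin{equation}\label{eq:vol}
\vol(\cP_T)=G(T)\prod_{i=1}^n2\ell_i(c_i+\ell_i),\qquad\text{where } G(T)=\E[U-L].
\end{equation}
Our object of study is $G_r^*=\min_{T\in\cT_r}G(T)$.

Let $W_v=\sum_{i\in v}\eps_i$ and $W=W_{\rm root}$. Let $e_2$ and $e_3$ be the elementary symmetric polynomials of degrees two and three in $\eps_1,\dots,\eps_n$. Suppose that $m$ variables are mixed, with negative parts $\nu_{(1)}\le\dots\le\nu_{(m)}$. Define
\[
S=\sum_{i:\,\rho_i>0}\eps_i,\qquad S_r=\sum_{j\le\min\{r,m\}}(1-\nu_{(j)}),
\]
\begin{equation}\label{eq:Phi}
\Psi_r=\min\left\{\frac1{1+S+S_r},\ \min_{2\le k\le m}\left(\frac1k+\nu_{(k)}\lceil\log_rk\rceil\right)\right\},\qquad \Phi_r=\min\{e_2,\Psi_r\}.
\end{equation}
The inner minimum is omitted if $m<2$. Since $S+m\le W$, we have $1/(1+W)\le\Psi_r\le1$.

\section{Background}\label{sec:background}

The convex hull of the graph of a product over a box is generated by the points above the vertices of the box \cite{Rik}. Each of its points is thus the mean of a random such point, a viewpoint also used in \cite{LNL}. At a node $w$ with two children $u,v$, the values of $z_w$ allowed by given $z_u,z_v$ form an interval of length
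\begin{equation}\label{eq:length}
\eps_u\eps_v\min\{p_u,\,p_v,\,1-p_u,\,1-p_v\}.
\end{equation}
A mixed variable satisfies
\begin{equation}\label{eq:dom}
\Pr(|x_i|>1-y)\le y\qquad(0\le y\le1),
\end{equation}
and so $\E|x_i|\le1/2$. A positive variable has mean $1-\eps_i/2$. In both cases $\E|x_i|\le1-\eps_i/4$, and hence $\E|f_v|\le e^{-W_v/4}$.

\begin{lemma}\label{lem:basic}
The following hold for every grouping, and hence for each of its subtrees.
\begin{enumerate}[label=(\roman*)]
\item Let $\cF$ be a set of nodes whose leaf sets partition the variables, and let $t\in[0,1]$. If $\alpha_v,g_v\in I_v$ and $t\alpha_v+(1-t)g_v\in[L_v,U_v]$ for all $v\in\cF$, then $t\prod_{\cF}\alpha_v+(1-t)\prod_{\cF}g_v\in[L,U]$.
\item $|U(\bx)-U(\bx')|\le\|\bx-\bx'\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At the nodes above $\cF$, define $\alpha_v$ and $g_v$ as products over the children, and set $z_v=t\alpha_v+(1-t)g_v$. Each constraint is then met by a convex combination of two points of the graph.

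(ii) Represent a feasible point at a node by a random vertex. To move the mean of a child from $z_j$ to $z_j'$, switch that coordinate between its endpoints, in one direction only, with a suitable probability. All factors lie in $[-1,1]$, so the mean of the product moves by at most $|z_j-z_j'|$. Now use induction on the tree.
\end{proof}

\section{Geometric insight}\label{sec:insight}

A long product is small whenever one factor is close to zero. A good relaxation must carry this information from that factor to the root. Each mixed node $v$ on the way weakens the information by about $\nu_v$. The two lemmas of this section make this precise, from above and from below.

\begin{lemma}\label{lem:path}
If $j$ is a mixed child of $v$, then every feasible point satisfies
\[
-\nu_vp_j-\nu_j\le z_v\le p_j+\nu_j\nu_v\qquad\text{and}\qquad p_v\le p_j+\nu_v .
\]
Consequently, if $i$ is a mixed leaf and $j$ is the child of the root with $i\in j$, then
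\begin{equation}\label{eq:path}
U-L\le(1+\nu_{\rm root})\Big(p_i+\sum_v\nu_v\Big)+2\nu_j,
\end{equation}
where $v$ runs over the proper ancestors of $i$ other than the root.
\end{lemma}

\begin{proof}
The bounds on $z_v$ are linear, so it suffices to check them at vertices. There $p_j\in\{0,1\}$ and the product of the other children lies in $[-\nu_v,1]$, so they hold. Next, $p_v\le(p_j+\nu_v(1+\nu_j))/(1+\nu_v)\le p_j+\nu_v$. To obtain \eqref{eq:path}, iterate this inequality along the path and apply the bounds on $z_v$ at the root.
\end{proof}

\begin{definition}[Witness]\label{def:witness}
Fix a level $t\in(0,1/2)$ and put $\theta_v=\rho_v+t\eps_v=t+(1-t)\rho_v$. Let $\pi_v$ be the product of $|x_i|$ over the mixed leaves $i\in v$, with $\pi_v=1$ if there are none. For a node $j$ other than the root, put
\[
\xi_j=\max\{(1-2t-\pi_l)^+:\ l\text{ is a sibling of }j\}.
\]
For $i\in w$, let $\Xi_i^w$ be the sum of $\xi_j$ over the nodes $j\ne w$ of the path from $i$ to $w$. We call $i$ a \emph{witness} for $w$ if
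\[
\eps_i(t-p_i)>\nu_i\,\Xi_i^w .
\]
\end{definition}

The summands of $\Xi_i^w$ depend on disjoint sets of mixed variables, none of which contains $x_i$. They are therefore independent of each other and of $p_i$.

\begin{lemma}\label{lem:witness}
If $U_w<\theta_w$, then $w$ has a witness.
\end{lemma}

\begin{proof}
Put $D_v=\theta_v-U_v$. We show that an internal node $v$ with $D_v>0$ has a child $j$ with $D_j>0$, which also satisfies $D_j\ge D_v+\nu_j\xi_j$ if it is mixed. This suffices. Descending from $w$, we reach a leaf with $D_i=\eps_i(t-p_i)>0$. If $i$ is positive, then $\nu_i=0$ and $i$ is a witness. If $i$ is mixed, then every node $j$ of the path is mixed with $\nu_j\ge\nu_i$, so $D_i>\nu_i\Xi_i^w$.

For each child $l$ of $v$, choose $z_l=\max\{f_l,\min\{\theta_l,U_l\}\}\in[L_l,U_l]$. Let $j$ be a child of smallest position, and put $s=p_j$. If $s\ge t$, then $(z_l-t)/(1-t)\in I_l$ for all $l$. Lemma~\ref{lem:basic}(i), with all $\alpha_l=1$, then gives $U_v\ge t+(1-t)\rho_v$, a contradiction. Hence $s<t$, which forces $z_j=U_j$ and $D_j>0$.

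Suppose that $j$ is mixed. Put $g_l=(z_l-s)/(1-s)\in I_l$, so that $g_j=-\nu_j$. By Lemma~\ref{lem:basic}(i),
\[
U_v\ge s-(1-s)\nu_j\prod_{l\ne j}g_l=U_j+\nu_j(1-s)\Big(1-\prod_{l\ne j}g_l\Big).
\]
A mixed sibling $l$ has $f_l\le z_l\le\max\{f_l,t\}$, so $(1-s)|g_l|\le\pi_l+t$. Since all $|g_l|\le1$, we obtain $U_v\ge U_j+\nu_j\xi_j$. Finally, $\theta_v\le\theta_j$ gives $D_j\ge D_v+\nu_j\xi_j$.
\end{proof}

Thus a variable with a large negative part is useful only if it sits near the root, and a tree has room for few such variables. We count them by the argument behind Kraft's inequality for prefix codes \cite{Kra}.

\section{Preliminary results}\label{sec:prelim}

\subsection{Constructing good groupings}

Let $\hat x_i=|\rho_i|+(1-|\rho_i|)p_i$. This is the secant overestimator of $|x_i|$, it is uniform on $[|\rho_i|,1]$, and it equals $x_i$ for a positive variable. For a set $A$ of variables, let $\hat U_A(\bx)$ be the upper bound that a chain gives for $\prod_{i\in A}\hat x_i$. Constant factors are omitted, and the empty product is $1$. Then $\hat U_A$ is concave and $\hat U_A\ge\prod_{i\in A}|x_i|$.

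\begin{lemma}\label{lem:chain}
$\E\,\hat U_A\le2\big/\big(2+\sum_{i\in A}(1-|\rho_i|)\big)$.
\end{lemma}

\begin{proof}
Suppose that the chain has reached $z\le V$, and that $z'$ represents $z\hat x_i$. Put $\eta=1-|\rho_i|$. The McCormick inequalities give $z'\le z$ and $z'\le(1-\eta)z+\eta p_i$. The new bound therefore satisfies $V'\le V-\eta(V-p_i)^+$. By independence and Jensen's inequality, $\E V'\le\E V-\eta(\E V)^2/2$, so $1/\E V'\ge1/\E V+\eta/2$. Start from $V=1$.
\end{proof}

For $2\le k\le m$ we define a grouping $B_k\in\cT_r$. List the $k$ mixed variables of smallest negative part in increasing order. Split the list recursively into $r$ consecutive blocks of as equal size as possible, discarding empty blocks. This gives a balanced tree of height $\lceil\log_rk\rceil$. If other variables remain, group them by any binary tree and multiply the two results.

\begin{proposition}\label{prop:upper}
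There is an explicit $T\in\cT_r$ with $G(T)\le8\Phi_r$.
\end{proposition}

\begin{proof}
We distinguish cases according to the term that attains the minimum in \eqref{eq:Phi}.

\textbf{Case 1: $\Phi_r=e_2$.} Every binary grouping has $G\le e_2$, by Lemma~\ref{lem:expand} in the appendix.

\textbf{Case 2: $\Phi_r=1/(1+S+S_r)$.} It suffices to achieve $G\le4/(1+\max\{S,S_r\})$. If $S=S_r=0$, any grouping does, since $G\le2$.

Otherwise, if $S\ge S_r$, multiply the set $A$ of positive variables in a chain, and multiply the result by any binary grouping of the rest. If $S<S_r$, let $A$ consist of the $\min\{r-1,m\}$ mixed variables of smallest negative part. Make them children of the root, together with any binary grouping of the rest. In this case $\sum_A(1-|\rho_i|)\ge S_r-1$.

In the first construction, $|z_{\rm root}|$ is at most the output of the chain. In the second, $|z_{\rm root}|\le\hat U_A$. Both claims are convex inequalities that hold on the graph of the product at the root, and hence on its hull. Thus $G\le2\,\E\,\hat U_A$ in both constructions, and Lemma~\ref{lem:chain} applies.

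\textbf{Case 3: $\Phi_r=1/k+\nu_{(k)}h$ with $h=\lceil\log_rk\rceil$.} Apply \eqref{eq:path} to $B_k$, using the leaf of smallest position among the $k$ selected ones. This gives $G(B_k)\le2/(k+1)+2h\nu_{(k)}+2\nu_{(k)}\le4\Phi_r$.
\end{proof}

\subsection{Bounding every grouping from below}

The first bound is useful when the total width $W$ is bounded, and the second when it is large.

\begin{proposition}\label{prop:bounded}
Every grouping satisfies $G(T)\ge\frac23e_2/(W+4)^4$.
\end{proposition}

\begin{proof}
Let $Q(s)=\prod_i(1-\eps_is)$ and $R(s)=Q(s)-1+Ws$. For a level $t$, put $x_i'=\max\{x_i,\theta_i\}$ and $g_i=(x_i'-t)/(1-t)\in I_i$. Then $\E g_i=1-\eps_i(1+t)/2$ and $\E(x_i'-x_i)=\eps_it^2/2$. Using both parts of Lemma~\ref{lem:basic} and $L\le f$, we obtain
\[
G(T)\ge t+(1-t)Q\big(\tfrac{1+t}2\big)-\tfrac12Wt^2-Q\big(\tfrac12\big)=(1-t)R\big(\tfrac{1+t}2\big)-R\big(\tfrac12\big)=:F(t).
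\]
On $[0,1]$ we have $|R''|\le2e_2$, and so $|R'|\le2e_2$ because $R'(0)=0$. Hence $|F''|\le3e_2$. Moreover, $F(0)=0$ and
\[
F'(0)=1-Q(\tfrac12)+\tfrac12Q'(\tfrac12)=\Pr(N\ge2)=:\tau,
\]
where $N$ is a sum of independent Bernoulli variables $X_i$ with means $\eps_i/2$. Since $\tau\le e_2/4$, we may take $t=\tau/(3e_2)$, which gives $G(T)\ge\tau^2/(6e_2)$.

On the event $N\ge2$ we have $\sum_{i<j}X_iX_j/\binom N2=1$. Given $X_i=X_j=1$, the mean of $N$ is at most $2+W/2$. Jensen's inequality now gives $\tau\ge2e_2/(W+4)^2$.
\end{proof}

\begin{proposition}\label{prop:large}
There is an absolute constant $W_0$ such that $G(T)\ge\Psi_r/1600$ for every $T\in\cT_r$ whenever $W\ge W_0$.
\end{proposition}

\begin{proof}
Write $\Psi=\Psi_r$, and put $t=\Psi/400$, $k=\lceil2/\Psi\rceil$, and $h=\lceil\log_rk\rceil$. Then $k\le3/\Psi$ and $S+S_r\le1/\Psi$. Call a mixed variable \emph{heavy} unless it is among the $k-1$ of smallest negative part. By \eqref{eq:Phi}, heavy variables have $\nu_i\ge\Psi/(2h)$.

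If there are at least two heavy leaves, consider the lowest common ancestor of all of them. Let $w_1,\dots,w_s$ be those of its children that contain a heavy leaf, so that $2\le s\le r$. Otherwise put $s=0$. Let $\cF$ consist of $w_1,\dots,w_s$ and all leaves outside their subtrees. Call $v\in\cF$ \emph{low} if $U_v<\theta_v$ at level $t$. We first claim that
\begin{equation}\label{eq:low}
\sum_{v\in\cF}(1-|\rho_v|)\Pr(v\text{ is low})\le18t/\Psi<0.05 .
\end{equation}
A leaf is low with probability $t$, so the outside leaves contribute at most $t(S+k)\le4t/\Psi$. For the nodes $w\in\{w_1,\dots,w_s\}$ there are two cases.

\textbf{Case 1: $h\le2$.} Here $\nu_w\ge100t$. If $w$ is low, then $f_w<-\nu_w+2t<0$. Hence some mixed leaf $i\in w$ has $x_i\le f_w<-\nu_i+2t$, and every other mixed leaf $l\in w$ has $|x_l|\ge|f_w|/\nu_w>1/2$. If $w$ has $q$ mixed leaves, then by \eqref{eq:dom} this has probability at most $2tq2^{1-q}\le2t$. The numbers $\nu_{w_j}$ are the negative parts of at most $r$ distinct mixed variables. The contribution is therefore at most $2tS_r\le2t/\Psi$.

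\textbf{Case 2: $h\ge3$.} Raise each positive variable to $x_i'=\max\{x_i,\rho_i+2t\eps_i\}$, leave the mixed variables unchanged, and consider witnesses for $\bx'$ at level $2t$. No positive leaf is a witness. If $w$ has no mixed witness either, then Lemmas~\ref{lem:witness} and~\ref{lem:basic}(ii) give
\[
U_w(\bx)\ge\rho_w+2t\eps_w-\sum_{i\in w}(x_i'-x_i).
\]
In that event $w$ can be low only if the last sum exceeds $t$. For a positive variable, $\E(x_i'-x_i)=2t^2\eps_i$. By Markov's inequality, these events contribute at most $2tS$ in total. The expected number of mixed witnesses that are not heavy is at most $2tk$.

Now let $i\in w$ be heavy. Call a step from $j$ to its parent $v$ \emph{good} if some sibling $l$ of $j$ has $\pi_l\le3/4$. Let $N_i$ count the good steps from $i$ to $w$. A good step has $\xi_j\ge1/4-4t\ge0.24$. If $i$ is a witness, then $p_i<2t$ and $\Xi_i^w<4t/\nu_i\le h/50$, so $N_i<h/12$.

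Let $d_v$ be the number of children of $v$ that contain a heavy leaf. By \eqref{eq:dom}, the step into $v$ fails to be good with probability at most $4^{1-d_v}$. For $2\le d\le r$ we have $4^{1-d}+1/(2r)\le1/d$. By independence,
\[
\sum_{\text{heavy }i\in w}\E\,(2r)^{-N_i}\le\sum_{\text{heavy }i\in w}\ \prod_v\frac1{d_v}=1,
\]
where $v$ runs over the proper ancestors of $i$ up to $w$. The equality holds because the products are the probabilities with which a random descent from $w$ reaches the heavy leaves.

Summing over $w$, the expected number of heavy leaves with $N_i<h/12$ is at most $r(2r)^{h/12}\le r^{h-1}<k$. Since $N_i$ is independent of $p_i$, the expected number of heavy witnesses is at most $2tk$. The contribution in this case is at most $2t(S+2k)\le14t/\Psi$, which proves \eqref{eq:low}.

We now construct a feasible value far from $f$. For $v\in\cF$, set $(\alpha_v,z_v)=(\rho_v,f_v)$ if $v$ is low, and $(\alpha_v,z_v)=(1,\max\{f_v,\theta_v\})$ otherwise. In both cases $z_v\in[L_v,U_v]$ and $g_v=(z_v-t\alpha_v)/(1-t)\in I_v$. By Lemma~\ref{lem:basic}(i) and independence,
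\[
G(T)\ge t\prod_{\cF}\E|\alpha_v|-(1-t)\prod_{\cF}\E|g_v|-\E|f|.
\]
The first product is at least $0.95$, by \eqref{eq:low}.

For an outside leaf, conditioned on not being low, $g_i$ is uniform on $I_i$. Thus $\E|g_i|\le t+(1-t)(1-\eps_i/4)\le e^{-\eps_i/5}$. For $w=w_j$ we have $(1-t)|g_w|\le|f_w|+t$, and so $\E|g_w|\le0.6$. Suppose that $s\ge2$, and let $w_1$ have the largest total width $W_{w_j}$. Using $(1-t)\E|g_{w_1}|\le t+e^{-W_{w_1}/4}$, we obtain
\[
(1-t)\prod_{\cF}\E|g_v|\le0.6t+0.6^{s-1}e^{-W/(5s)}\le0.6t+e^{-s/4-W/(5s)}\le0.6t+e^{-\sqrt{W/5}}.
\]
For $W\ge5$, the final bound also holds when $s=0$, and $\E|f|\le e^{-\sqrt{W/5}}$. Hence $G(T)\ge0.35t-2e^{-\sqrt{W/5}}$. Since $t\ge1/(400(1+W))$, this is at least $t/4$ once $W$ exceeds an absolute constant.
\end{proof}

\section{Main results}\label{sec:main}

Recall that \eqref{eq:vol} converts $G$ into volume.

\begin{theorem}\label{thm:main}
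There is an absolute constant $c>0$ such that, for all $2\le r\le n$ and every box,
\[
c\,\Phi_r\le G_r^*\le8\,\Phi_r .
\]
A grouping that satisfies the upper bound, and whose volume is therefore at most $8/c$ times that of every grouping in $\cT_r$, can be found with $O(n\log n)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
The lower bound follows from Proposition~\ref{prop:bounded} if $W\le W_0$, and from Proposition~\ref{prop:large} otherwise. The upper bound is Proposition~\ref{prop:upper}, whose construction only requires sorting the variables and evaluating \eqref{eq:Phi}.
\end{proof}

Our proof gives a very small value of $c$, which we have not tried to improve. The next three theorems concern $r=2$ and lose no constant factor.

\subsection{Boxes containing the origin}

\begin{theorem}\label{thm:origin}
Suppose that the box contains the origin, so that $m=n$. Put $\Phi=\Phi_2$, $\lambda=\log_2(1/\Phi)$, and
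\[
J=\int_0^\infty\exp\Big(-\sum_{i=1}^n(s-\lambda\nu_i)^+\Big)\,ds .
\]
Let $k$ be the largest index with $k\le\sqrt\lambda/\Phi$ and $\nu_{(k)}\le\Phi/\sqrt\lambda$. As $\Phi\to0$, uniformly in $n$ and the box, both $G_2^*$ and $G(B_k)$ equal $(1+o(1))(1+\nu_{(n)})J$.
\end{theorem}

By Theorem~\ref{thm:main}, the condition $\Phi\to0$ is equivalent to $G_2^*\to0$.

\begin{proof}
Since $G_2^*\ge c\Phi$, it suffices to prove both estimates with additive error $o(\Phi)$. For $\Phi<1/3$, we have $\Phi=1/k_0+\nu_{(k_0)}\lceil\log_2k_0\rceil$ for some $k_0\ge1/\Phi$. Hence at least $1/\Phi$ variables satisfy $\lambda\nu_i\le\Phi$. It follows that $k\ge1/\Phi$ for small $\Phi$, and that $J\le2\Phi$. Also, for a fixed $K\ge1$, the range $s\ge K\Phi$ contributes at most $\Phi e^{1-K}$ to $J$.

\textbf{Lower bound.} Let $T$ be binary, and let $t\le1/20$ be a level. A witness will mean a witness for either child $w$ of the root, and we write $\Xi_i$ for the corresponding $\Xi_i^w$.

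Suppose that there is no witness, and that $f_w\le1-2t$ for both children. By Lemma~\ref{lem:witness}, the values $z_w=\max\{f_w,\theta_w\}$ are feasible, and their positions lie in $[t,1-t]$. Thus \eqref{eq:length} and \eqref{eq:dom} give
\begin{equation}\label{eq:root}
\Pr\big(U-L\ge(1+\nu_{(n)})t\big)\ge\Pr(\text{no witness})-4t .
\end{equation}
By \eqref{eq:dom}, we also have
\begin{equation}\label{eq:step}
\E\,2^{-\xi_j}\le2^{2t}/(2\ln2)\le0.8 .
\end{equation}

Fix $\beta\in(0,1)$ and let $t\le K\Phi$. Put $\kappa_v=\E\,2^{-(1+\beta)(1-2t-\pi_v)^+}$, which is at most $0.8$ as in \eqref{eq:step}. If $v$ has at least $N$ leaves, then $\E\pi_v\le2^{-N}$. We can therefore choose $N=N(\beta)$ so that, for small $\Phi$, all such nodes have $\kappa_v\le1/2$.

The sum $Z_w=\sum_{i\in w}\E\,2^{-(1+\beta)\Xi_i^w}$ is at most the number of leaves of $w$. If $w$ has children $u,v$, then independence gives $Z_w=\kappa_vZ_u+\kappa_uZ_v$. It follows by induction that $Z_w\le5N$. Indeed, either both coefficients are at most $1/2$, or one child has fewer than $N$ leaves and $Z_w\le0.8\cdot5N+N$.

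By Markov's inequality, the expected number of leaves with $\Xi_i<(1-\beta)\lambda$ is at most $10N\Phi^{\beta^2-1}$. The probability that one of them is a witness is thus at most $10NK\Phi^{\beta^2}=o(1)$.

Any other witness has $p_i<t-(1-\beta)\lambda\nu_i/(1+\nu_i)$. For small $\Phi$ this forces $\nu_i\le\beta$, and hence
\[
p_i<y_i:=(s-\lambda\nu_i)^+,\qquad\text{where } s=t/(1-\beta)^2 .
\]
The probability that no leaf satisfies this is $\prod_i(1-y_i)\ge e^{-(1+s)\sum y_i}\ge e^{-\sum y_i}-s$. Integrating \eqref{eq:root} over $t\in[0,K\Phi]$, we obtain
\[
G(T)\ge(1+\nu_{(n)})(1-\beta)^2\big(J-\Phi e^{1-K}\big)-o(\Phi).
\]
Since $\beta$ and $K$ are arbitrary, $G_2^*\ge(1+\nu_{(n)})J-o(\Phi)$.

\textbf{Upper bound.} Put $q=\lceil1/(\Phi\sqrt\lambda)\rceil$. The balanced part of $B_k$ has height at most $\lambda+O(\log\lambda)$. Each of its nodes at depth at least $\log_2\lambda$ consists of at most $q$ consecutive leaves. For the $i$th leaf, with $i\le k-q$, the sum in \eqref{eq:path} is therefore at most
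\[
\lambda\nu_{(i+q)}+O(\nu_{(k)}\log\lambda)=\lambda\nu_{(i+q)}+o(\Phi).
\]
Minimizing \eqref{eq:path} over these leaves and taking expectations gives
\[
G(B_k)\le(1+\nu_{(n)})\int_0^\infty\exp\Big(-\sum_{q<i\le k}(s-\lambda\nu_{(i)})^+\Big)ds+o(\Phi).
\]
We compare this integral with $J$, setting $\nu_{(n+1)}=\infty$. For $s\le\min\{K\Phi,\lambda\nu_{(k+1)}\}$, the two exponents differ by at most $qs=o(1)$. The range $s\ge K\Phi$ contributes at most $2\Phi e^{(1-K)/2}$. Finally, if $\lambda\nu_{(k+1)}<K\Phi$, then for small $\Phi$ the maximality of $k$ forces $k+1>\sqrt\lambda/\Phi$. The range $s\ge\lambda\nu_{(k+1)}$ then contributes at most $1/(k-q)=o(\Phi)$. Since $K$ is arbitrary, the integral is at most $J+o(\Phi)$.
\end{proof}

\subsection{Small boxes}

Branching produces boxes that are small relative to their centers. On these the best tree has the opposite shape. A \emph{sorted chain} is the grouping $C=(\cdots((x_1x_2)x_3)\cdots)x_n$ for a labeling that satisfies \eqref{omega}. Define
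\begin{equation}\label{eq:Gamma}
\Gamma=\frac{e_2}4-\frac1{12}\sum_{k=2}^n\eps_k\,\frac{\eps_1^2+\dots+\eps_{k-1}^2}{\eps_1+\dots+\eps_{k-1}} .
\end{equation}

\begin{theorem}\label{thm:small}
Assume \eqref{omega} and put $\delta=\eps_3+\dots+\eps_n$. Then
\[
(1-18\delta)\,\Gamma\le G_2^*\le G(C)\le(1+18\delta)\,\Gamma .
\]
Moreover, fix centers $c_i>0$ and take half-lengths $\tau\ell_i$. For all sufficiently small $\tau>0$, the binary groupings of minimum volume are exactly the sorted chains.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:expand} and~\ref{lem:sorted} in the appendix give a quantity $G_0(T)$ with $|G(T)-G_0(T)|\le3e_3$ and $G_0(T)\ge\Gamma$. Equality holds in the latter exactly for sorted chains. Since $e_3\le\delta e_2$ and $\Gamma\ge e_2/6$, the inequalities follow.

The function $G_0(T)$ is continuous and homogeneous of degree two in the widths. As $\tau\to0$, the ratio $G(T)/\tau^2$ therefore tends to the value of $G_0(T)$ at the widths $2\ell_i/c_i$. There are finitely many groupings, and all sorted chains have the same volume. This proves the last statement.
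\end{proof}

\subsection{The trilinear monomial}

For $0\le x\le y$, define
\[
\Lambda(x,y)=\begin{cases}\dfrac{xy-2}{x+y},&\text{if }x\ge1,\\[1em] \min\{y,1\}-\dfrac{1+2x^2}{1+y},&\text{if }x\le1.\end{cases}
\]

\begin{theorem}\label{thm:three}
Let $n=3$ and assume \eqref{omega}. If $\{i,j,k\}=\{1,2,3\}$ and $i<j$, then
\[
\vol(\cP_k)=\frac{16}3\,\ell_1^2\ell_2^2\ell_3^2\left(\sum_{l=1}^3\max\{\gamma_l,1\}+\Lambda(\gamma_i,\gamma_j)\right).
\]
In particular, $\vol(\cP_3)\le\vol(\cP_2)$ on every box. A best grouping is $\cP_3$ if $\Lambda(\gamma_1,\gamma_2)\le\Lambda(\gamma_2,\gamma_3)$, and $\cP_1$ otherwise.
\end{theorem}

\begin{proof}
Let $w$ be the node for $x_ix_j$, and let $[a,b]$ be the feasible range of $p_w$. Write a feasible point at the root as a convex combination of the four vertices. Let $t_1$ and $t_0$ be the weights of $(z_w,x_k)=(1,1)$ and $(1,\rho_k)$. Then $z_{\rm root}=\rho_wx_k+\eps_w(t_1+\rho_kt_0)$, subject to
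\[
0\le t_1\le p_k,\qquad0\le t_0\le1-p_k,\qquad a\le t_0+t_1\le b .
\]
The maximum and minimum of $t_1+\rho_kt_0$ are
\begin{align*}
&\rho_kb+\eps_k\min\{b,p_k\}&&\text{and}&&\rho_ka+\eps_k(a+p_k-1)^+&&\text{if }\rho_k\ge0,\\
&\min\{b,p_k\}+\rho_k(a-p_k)^+&&\text{and}&&(a+p_k-1)^++\rho_k\min\{b,1-p_k\}&&\text{if }\rho_k<0.
\end{align*}
In both cases, the average of their difference over $p_k$ is $\rho_k^+(b-a)+\eps_k(1-(1-b)^2-a^2)/2$. By \eqref{eq:length}, $\E[U_w-L_w]=\eps_i\eps_j/6$. Therefore
\[
G=\frac{\rho_k^+\eps_i\eps_j}6+\frac{\eps_k}{2\eps_w}\,\E\big[\eps_w^2-(1-U_w)^2-(L_w-\rho_w)^2\big].
\]
The expectation is computed in Lemma~\ref{lem:moments}. By \eqref{eq:vol}, the volume is $64\ell_1^2\ell_2^2\ell_3^2\,G/(\eps_1\eps_2\eps_3)$. Substituting $\eps_l=2/(1+\gamma_l)$ gives the formula. The ranking follows because $\Lambda$ is increasing in its second argument.
\end{proof}

\subsection{Examples}

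\textbf{Degree three.} The example in \cite[Section 6]{MS} has $(\gamma_1,\gamma_2,\gamma_3)=(1/3,2,5/2)$ and $\ell_1\ell_2\ell_3=6$. Theorem~\ref{thm:three} gives $\vol(\cP_3)\approx1169.78$, $\vol(\cP_2)\approx1180.95$, and $\vol(\cP_1)=1184$, matching the values computed there by software. On $[-1,1]\times[0,2]\times[1,3]$ it gives
\[
\vol(\cP_1)=64/3\ <\ \vol(\cP_3)=24\ <\ \vol(\cP_2)=224/9 .
\]
Thus the ranking of Theorem~\ref{thm:SL} does not survive mixed signs.

\textbf{Every chain can be far from optimal.} Consider $[-\nu,1]^n$, where $M=\min\{n,1/\nu\}\to\infty$. Here $1/M\le\Phi_2=O((\log M)/M)$, so Theorem~\ref{thm:origin} gives
\[
G_2^*=(1+o(1))\left(\frac1n+\nu\log_2M\right).
\]
A chain has at most two leaves at each distance $d$ below the children of the root. By \eqref{eq:step}, each is a witness with probability at most $t\min\{1,2^{2t/\nu}0.8^d\}$. The sum over $d$ is $O(t+t^2/\nu)$. Taking $t$ to be a small multiple of $\sqrt\nu$ in \eqref{eq:root} gives $G=\Omega(\sqrt\nu)$. For $\nu=1/(n\log n)$, every chain therefore loses a factor $\Omega(\sqrt{n/\log n})$ against the best binary grouping.

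\textbf{A balanced tree can be far from optimal.} Let $n$ and $b$ be powers of two with $8\ln n\le b\le16\ln n$, and take the perfect binary tree on $[1-1/b,1]^n$. At a node $v$ with $b$ leaves, $f_v-\rho_v\ge\rho_v\bar p\ge\bar p/4$, where $\bar p$ is the mean position of its leaves. By Hoeffding's inequality, $\Pr(\bar p<1/4)\le e^{-b/8}\le1/n$. With probability at least $1-1/b$, all these $f_v$ thus have position at least $1/16$, and Lemma~\ref{lem:basic}(i) gives $U\ge1/16$. Since $\E f\to0$, we obtain $G\ge1/16-o(1)$. By Lemma~\ref{lem:chain}, a chain has $G\le2b/n$, so the balanced tree loses a factor $\Omega(n/\log n)$.

\subsection{Comparison with the convex hull}

\begin{corollary}\label{cor:hull}
The following hold with absolute implied constants.
\begin{enumerate}[label=(\roman*)]
\item On every box, the convex hull satisfies
\[
G_n^*=\Theta\left(\min\left\{e_2,\ \frac1{1+\sum_i(1-|\rho_i|)}\right\}\right).
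\]
\item For $2\le r\le s\le n$, the supremum of $G_r^*/G_s^*$ over all boxes is $\Theta(s/r)$. This order is attained on $[-1/2,1]^n$.
\item For every box and every binary grouping $T$, the relaxation
\[
\{(z,\bx)\in\cP_T:\ |z|\le\hat U_{\{1,\dots,n\}}(\bx)\}
\]
has $O(1)$ times the volume of the convex hull. It is described by at most $2(n-1)$ McCormick products and two further inequalities.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We have $S+S_n=\sum_i(1-|\rho_i|)$. For each $k$, either $\nu_{(k)}\ge1/2$ or $S_n\ge k/2$. Hence $\Psi_n\ge1/(2(1+S+S_n))$, and Theorem~\ref{thm:main} applies.

(ii) We have $S_s\le(s/r)S_r$ and $\lceil\log_rk\rceil\le\lceil\log_rs\rceil\lceil\log_sk\rceil\le2(s/r)\lceil\log_sk\rceil$. Thus $\Phi_r\le2(s/r)\Phi_s$. On $[-1/2,1]^n$, we have $\Phi_r=2/(2+r)$ for every $r$.

(iii) The added constraint holds on the graph of $f$. It is imposed by requiring $-\hat z\le z\le\hat z$, where $\hat z$ is the output of a chain on the $\hat x_i$. By Lemmas~\ref{lem:expand} and~\ref{lem:chain}, the normalized volume is at most $\min\{e_2,4/(2+S+S_n)\}$. Now apply (i).
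\end{proof}

In particular, adding the trilinear hull to the library improves the best grouping by at most a constant factor, whatever the degree. The additional chain in (iii) can improve it by a factor of order $n$.

\section{Conclusions and further work}\label{sec:conclusion}

We have determined the volume of the best grouping of a multilinear monomial up to an absolute constant, for every degree, library size, and box. The signs of the bounds decide the shape of a good grouping. Positive variables are well served by a chain. Variables whose intervals extend slightly past zero call for a shallow tree, kept apart from those with large negative parts until the last multiplication.

We have not found the exact minimizer on every box for $n\ge4$, and we do not know whether this can be done in polynomial time. The best constants in Theorem~\ref{thm:main} are also open. Finally, it would be useful to test the groupings $B_k$ and the additional chain of Corollary~\ref{cor:hull} within a solver, where several monomials compete for shared auxiliary variables.

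\appendix
\section*{Appendix}

In the first two lemmas, $T$ is binary, and sums over $w$ run over its internal nodes, with children $u$ and $v$. Put $Y_v=\sum_{i\in v}(1-x_i)$ and $s_v=2Y_v/W_v-1\in[-1,1]$, and define
\[
G_0(T)=\frac12\sum_wW_uW_v\,\E\big[1-\max\{|s_u|,|s_v|\}\big].
\]

\begin{lemma}\label{lem:expand}
On every box, $G(T)\le e_2$ and $|G(T)-G_0(T)|\le3e_3$.
\end{lemma}

\begin{proof}
In the coordinates $y_v=1-z_v\in[0,\eps_v]$, the constraint at $w$ reads $y_w=y_u+y_v-q_w$, where
\begin{equation}\label{eq:q}
(\eps_vy_u+\eps_uy_v-\eps_u\eps_v)^+\le q_w\le\min\{\eps_vy_u,\eps_uy_v\}.
\end{equation}
Thus $Y_v-y_v$ is the sum of the $q$'s in the subtree at $v$. These are nonnegative, so $\eps_v\le W_v$, and hence $q_w\le W_uW_v$. Writing $e_2(v)$ for $e_2$ restricted to the leaves of $v$, we obtain $0\le Y_v-y_v\le e_2(v)$. At the root this gives $G(T)\le e_2$. Setting every $x_i=\rho_i$ gives $0\le W_v-\eps_v\le e_2(v)$.

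Now replace $(y,\eps)$ by $(Y,W)$ in \eqref{eq:q}. Each of the products $\eps_vy_u$, $\eps_uy_v$, and $\eps_u\eps_v$ increases by an amount between $0$ and $\Delta_w=e_2(u)W_v+e_2(v)W_u$. The upper limit therefore moves by at most $\Delta_w$, and the lower limit by at most $2\Delta_w$. The new limits depend only on $\bx$, and they differ by $\frac12W_uW_v(1-\max\{|s_u|,|s_v|\})$.

Working upward from the leaves, we can put every $q_w$ at its upper limit in \eqref{eq:q}, or every $q_w$ at its lower limit. Hence $|G(T)-G_0(T)|\le3\sum_w\Delta_w$. Finally, $\sum_w\Delta_w=e_3$, since each triple of leaves is counted once, at its lowest common ancestor.
\end{proof}

\begin{lemma}\label{lem:sorted}
With $\Gamma$ as in \eqref{eq:Gamma}, we have $G_0(T)\ge\Gamma$, with equality exactly when $T$ is a sorted chain.
\end{lemma}

\begin{proof}
We identify nodes with their leaf sets. For disjoint nonempty sets $A,B$ of variables, put
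\[
M_A=\frac1{W_A}\sum_{i\in A}\eps_i^2,\qquad\chi(A,B)=W_BM_A+W_AM_B-W_AW_B .
\]
The variable $s_v$ is a weighted mean of independent uniform variables on $[-1,1]$. Its density is therefore symmetric and log-concave, and $\E s_v^2=M_v/(3W_v)$. It follows that $F_v(y)=\Pr(|s_v|\le y)$ is concave on $[0,1]$. Thus $F_v(y)\ge y$, with equality if $v$ is a leaf. Using $(F_u-y)(F_v-y)\ge0$ and $\int_0^1yF_v\,dy=(1-\E s_v^2)/2$, we obtain
\[
\E\big[1-\max\{|s_u|,|s_v|\}\big]=\int_0^1F_uF_v\,dy\ge\frac23-\frac{M_u}{6W_u}-\frac{M_v}{6W_v}.
\]
Hence $G_0(T)\ge e_2/4-\frac1{12}\sum_w\chi(u,v)$, with equality for chains.

Let $H(A)$ be the value of $\sum_w\chi(u,v)$ for a sorted chain on $A$. Since $\chi(A,\{k\})=\eps_kM_A$, the sum in \eqref{eq:Gamma} is $H(\{1,\dots,n\})$. It remains to prove that
\begin{equation}\label{eq:H}
H(A)+H(B)+\chi(A,B)\le H(A\cup B),
\end{equation}
with equality only if $A$ or $B$ is a single variable of smallest width in $A\cup B$. Summing \eqref{eq:H} over the tree then proves the lemma.

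We use induction on $|A|+|B|$. Let $\eps$ be the smallest width, attained in $B$, say. If $|B|=1$, then \eqref{eq:H} is an equality. Otherwise, remove that variable from $B$ to obtain $B'$. Put $\phi(y)=(y-M_{B'})/(y+W_{B'})$, which is strictly increasing for $y>0$. Then $M_B-M_{B'}=\eps\phi(\eps)$. In passing from $B'$ to $B$, the left and right sides of \eqref{eq:H} increase by
\[
\eps\big(M_{B'}+M_A-W_A+W_A\phi(\eps)\big)\qquad\text{and}\qquad\eps M_{A\cup B'},
\]
respectively. Since $M_A\le W_A$ and $\eps\le W_A$,
\[
M_{A\cup B'}-M_{B'}=W_A\phi(W_A)-\frac{W_A}{W_A+W_{B'}}(W_A-M_A)\ge W_A\phi(\eps)-(W_A-M_A).
\]
The right side therefore increases at least as much as the left. It increases strictly more unless $W_A=\eps$, that is, unless $A$ is a single variable of smallest width.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $w$ have exactly two children, the leaves $i$ and $j$, with $\rho_i\le\rho_j$. Then
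\[
12\,\E\big[\eps_w^2-(1-U_w)^2-(L_w-\rho_w)^2\big]=\begin{cases}4\eps_w^2+4\eps_i\eps_j-3\eps_i^2\eps_j^2,&\text{if }\rho_i\ge0,\\[0.3em]4\eps_i^2(1+\eps_j)-\eps_j^2(3\eps_i^2-8\eps_i+8),&\text{if }\rho_i\le0.\end{cases}
\]
Here $\eps_w=\eps_i+\eps_j-\eps_i\eps_j$ in the first case and $\eps_w=\eps_i$ in the second.
\end{lemma}

\begin{proof}
The function $U_w$ is affine on the two triangles cut out by one diagonal of the rectangle, with vertex values $(1,\rho_i\rho_j,\rho_i)$ and $(1,\rho_i\rho_j,\rho_j)$. The function $L_w$ is affine on the two triangles cut out by the other diagonal, with vertex values $(\rho_i,\rho_j,1)$ and $(\rho_i,\rho_j,\rho_i\rho_j)$. An affine function with vertex values $y_1,y_2,y_3$ has mean square $\frac16\sum_{a\le b}y_ay_b$ on a triangle. Apply this to $1-U_w$ and $L_w-\rho_w$, with $\rho_w=\rho_i\rho_j$ in the first case and $\rho_w=\rho_i$ in the second, and collect terms.
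\end{proof}

\end{document}
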